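# Sharp Rates for the Conditional Output Distribution of Stochastic LTI Systems with Non-Smooth Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust data-driven predictive control seeks an ambiguity set that contains the distribution of the future outputs given the recent measurements. We study how fast such a set can shrink when the noise densities are unknown and have no smoothness. The system is stable with an invertible state matrix. The process and measurement noises are independent, with densities dominated by a multiple of a Gaussian. The data form one stationary trajectory with white Gaussian input, recorded at resolution $2^{-b}$.

From $N\ge b$ Hankel columns, a Wasserstein radius of order $(b/N)^{(\nu+1)/(2\nu+4)}+2^{-b}$ suffices on average over stationary past windows, up to logarithmic factors. Here $\nu$ is the smallest observability index. The exponent is independent of the horizons and increases with $\nu$. Suppose further that all observability indices are equal, as for observable single-output systems, and that the past window has length at least $2\nu$. Then the exponent is optimal for $b$ between $\log_2N$ and any fixed power of it, and the worst-case radius stays bounded away from zero once $b$ exceeds a constant multiple of $N$. Our estimator is an exhaustive search, so the results concern data requirements and not computation.

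## 1 Introduction

Data-Driven Predictive Control (DDPC) replaces a plant model by recorded trajectories. Subspace Predictive Control (SPC) [6] regresses future outputs on past measurements and future inputs. Distributionally robust variants [2] also hedge against a Wasserstein ball of distributions.

Urkmez and Heshmati-Alamdari [15] center this ball at the SPC prediction shifted by the offline residuals. Their target is the distribution $\mathbb P_{y_f|m_f}$ of the $T_f$ future $p$-dimensional outputs given the regressor $m_f$. For long horizons their radius contains a term of order $N^{-1/(pT_f)}$. Their analysis holds $m_f$ fixed and gives the multi-step disturbance its marginal distribution. That disturbance, however, contains past noises that also enter $m_f$, so conditioning changes its distribution. For Gaussian noise, least squares removes this dependence [11], and in ARX models with independent residuals it is absent [10]. In general, even the conditional mean is nonlinear in $m_f$. We therefore ask how much data the actual conditional distribution requires when the noise densities are merely bounded.

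Several earlier results exploit related structure. Ambiguity sets built on independence shrink faster when the independent components are sampled directly [1,9]. Convolution structure gives root-$N$ estimates of the marginal density of an invertible linear process, whose innovations can be recovered [12]. Here the $n+p$ noise coordinates per step cannot be recovered from $p$ outputs. Filters can be learned nonparametrically for finitely many hidden states [4]. Sums of independent integer variables can be learned with weak dependence on the size of their support [3]. For a prescribed family of losses, a root-$N$ radius can certify performance without containing the true distribution [7]. We know of no earlier minimax rate for the present problem.

The contributions are the following, under Assumptions 1 and 2 below. (i) We show that the dynamics make the characteristic function of an output window sparse, which yields a mean radius of order $(b/N)^{(\nu+1)/(2\nu+4)}+2^{-b}$ up to logarithms. (ii) For equal observability indices, $T_p\ge2\nu$ and $b\ge\log_2N$, we prove the lower bound $N^{-(\nu+1)/(2\nu+4)}$ up to logarithms. It holds for every such system, even if its matrices are known and only the one-step conditional mean is sought. (iii) For the same systems, a small fixed accuracy needs a number of samples that is linear in $b$, up to logarithms.

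The sparsity argument develops Bogolyubov's observation that few frequencies control a convolution. This idea and the pigeonhole construction of Bohr sets used in Appendix B can be found in [13].

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm or the cardinality, $d_W$ for the 1-Wasserstein distance and $d_{TV}$ for total variation. A *cube* is a cell of the integer grid. The constant $c>0$ may change from line to line. It and the constants in $O(\cdot)$ depend only on the dimensions, the horizons, $\Gamma$ and $\mathcal U$, and in the lower bounds on the fixed system. The symbol $\tilde O(\cdot)$ also hides a power of $\log N$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(N^{-j})$ for every fixed $j$.

## 2 Problem Formulation

Consider
$$
x_{k+1}=Ax_k+Bu_k+w_k,\qquad \tilde y_k=Cx_k+Du_k+v_k,\qquad y_k=\sigma\lfloor \tilde y_k/\sigma\rfloor, \tag{1}
$$
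with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^p$. The sensor rounds each entry at resolution $\sigma=2^{-b}$. The value $b=\infty$ means $y_k=\tilde y_k$. Fix $\Gamma\ge2$ and an integer $\nu\ge1$.

**Assumption 1.** We have $\|A^j\|\le\Gamma e^{-j/\Gamma}$ for all $j\ge0$. The matrix $A$ is invertible, and $A^{-1},B,C,D$ have norm at most $\Gamma$. The matrix $\mathcal O_\nu$ with block rows $C,CA,\dots,CA^{\nu-1}$ has full row rank and smallest singular value at least $1/\Gamma$.

The largest $\nu$ for which $\mathcal O_\nu$ has full row rank is the smallest observability index. It equals $n$ for an observable single-output system and $\lfloor n/p\rfloor$ for a generic pair with $p\le n$.

**Assumption 2.** The sequences $w_k$ and $v_k$ are i.i.d. and mutually independent, with densities $f_w(s),f_v(s)\le\Gamma e^{-|s|^2/\Gamma}$.

For suitable $\Gamma$, this covers every bounded density of bounded support and every nondegenerate Gaussian. Let $\Theta$ be the set of models satisfying both assumptions.

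The offline data are a stationary trajectory of $(u_k,y_k)$ of length $T$. The inputs are i.i.d. standard Gaussian and independent of the noises. With horizons $T_p,T_f\ge1$, put $L=T_p+T_f$ and $N=T-L+1\ge2$. Let $\mathbb H$ be the distribution of one Hankel column $(u_p,y_p,u_f,y_f)$.

### 2.1 Distributionally Robust Formulation

At time $k$ the controller sees the past window $z=(u_p,y_p)$, taken from an independent stationary run. It then chooses $u_f$ in a nonempty compact set $\mathcal U$. Write
$$\tilde y_f=\zeta_f+\mathcal T_fu_f,$$
where $\mathcal T_f$ is the Toeplitz matrix of Markov parameters and $\zeta_f$ is the response to $x_k$ and the future noises. For $m_f=(z,u_f)$, let $\mathbb P_{y_f|m_f}$ be the conditional distribution, given $z$, of the rounded value of this sum.

A *center* assigns a distribution $\hat{\mathbb P}_{y_f|m_f}$ to the offline data and $m_f$. The smallest radius that captures the truth for every admissible input is
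$$
\Delta=\sup_{u_f\in\mathcal U}d_W\big(\hat{\mathbb P}_{y_f|m_f},\mathbb P_{y_f|m_f}\big). \tag{2}
$$
We study the mean radius $\mathbb E\Delta$, where the expectation is over the offline data and $z$.

### 2.2 Ambiguity Set Construction

We first select a model and then condition on $z$. For the selection, keep $N'\ge cN/\log N$ Hankel columns separated by gaps of order $\log N$. Lemma 2 below supplies a finite family of candidate models. Apply Yatracos's minimum-distance rule to this family, and call the resulting column distribution and Toeplitz matrix $\hat{\mathbb H}$ and $\hat{\mathcal T}_f$. For $N'$ i.i.d. samples from $\mathbb H$ and $\mathcal N$ candidates $\mathbb H_i$, this rule satisfies [5, Chs. 6–7]
$$
\mathbb E\,d_{TV}(\hat{\mathbb H},\mathbb H)\le3\min_i d_{TV}(\mathbb H_i,\mathbb H)+O\Big(\sqrt{\log(2\mathcal N)/N'}\Big). \tag{3}
$$

Next, let $\xi$ be the projection of $y_f-\hat{\mathcal T}_fu_f$ onto the centered ball of radius $\log N$. Let $\hat{\mathbb P}_{\xi|z}$ be its conditional distribution given $z$ under $\hat{\mathbb H}$. Our center is $\hat{\mathbb P}_{\xi|z}$ translated by $\hat{\mathcal T}_fu_f$, where $u_f$ is now the chosen input. The construction uses the class $\Theta$ but not the true model.

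## 3 Main Results

### 3.1 Spectral Sparsity

Over a window of length $L$ ending at time $\tau$, write $\tilde y=\zeta+\mathcal Tu$. Here $\zeta$ is the response to the initial state of the window and the noises. Pair a frequency $\omega_t\in\mathbb R^p$ with $\zeta_{\tau+1-t}$ and run the adjoint system
$$
\lambda_t=A^\top\lambda_{t-1}+C^\top\omega_t,\qquad\lambda_0=0. \tag{4}
$$
Substituting (1) repeatedly shows that $\omega_t$ multiplies $v_{\tau+1-t}$, that $\lambda_t$ multiplies $w_{\tau-t}$ for $t<L$, and that $\lambda_L$ multiplies the initial state. Hence $\zeta$ has characteristic function
$$
\phi(\omega)=\prod_{t=1}^L\phi_v(\omega_t)\prod_{t=1}^{L-1}\phi_w(\lambda_t)\cdot\phi_x(\lambda_L), \tag{5}
$$
where $\phi_v,\phi_w,\phi_x$ belong to the noises and the stationary state.

**Lemma 1.** *Let $\pi$ be one of the linear maps $\omega\mapsto\omega_t$ or $\omega\mapsto\lambda_t$, with $t\le L$. For a cube $I$, put $\mu_\pi(I)=\int_{\pi(\omega)\in I}|\phi|^2$. Uniformly over $\Theta$,*
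$$\sum_I\mu_\pi(I)^{1/(\nu+2)}=O(1).$$
*In particular, the total mass outside the $J$ heaviest cubes is $O(J^{-(\nu+1)})$.*

*Proof.* Continue (4) with $\omega_t=0$ for $t>L$. Since $|\phi_x(\lambda)|\le\prod_{j\ge0}|\phi_w((A^\top)^j\lambda)|$,
$$
|\phi(\omega)|\le\prod_{t=1}^L|\phi_v(\omega_t)|\prod_{t=1}^{L+\nu}|\phi_w(\lambda_t)|.
$$
Call the arguments on the right *symbols*. For a group $\mathcal G$ of symbols, let $F_{\mathcal G}$ be the product of their squared factors. Say that $\mathcal G$ *determines* $\pi$ if $\pi$ is a linear combination of its symbols with matrix coefficients of norm $O(1)$.

By Assumption 2, each derivative of $\phi_w$ has $L^2$ norm $O(1)$. The Sobolev inequality on cubes gives $\sum_I\sup_I|\phi_w|^2=O(1)$, and likewise for $\phi_v$. If $\mathcal G$ determines $\pi$, then choosing a cube for each of its symbols confines $\pi$ to $O(1)$ cubes. Therefore
$$
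\sum_I\ \sup_{\pi(\omega)\in I}F_{\mathcal G}(\omega)=O(1). \tag{6}
$$

We exhibit $\nu+2$ disjoint groups that each determine $\pi$. Split $\lambda_1,\dots,\lambda_{L+\nu-1}$ into groups $\mathcal G_1,\dots,\mathcal G_\nu$ according to the index modulo $\nu$. With all variables zero at nonpositive indices,
$$
\lambda_t-(A^\top)^\nu\lambda_{t-\nu}=\mathcal O_\nu^\top(\omega_t,\dots,\omega_{t-\nu+1}).
$$
As $\mathcal O_\nu^\top$ is injective, each of these groups determines all of $\omega$. In particular, (6) applied to the identity map gives $\int F_{\mathcal G_1}=O(1)$.

The unused symbols satisfy
$$\lambda_{L+\nu}=\sum_{s\le L}(A^\top)^{L+\nu-s}C^\top\omega_s,$$
where $A$ is invertible and $C^\top$ is injective. If $\pi=\omega_t$, take $\{\omega_t\}$ and the set of all other unused symbols. If $\pi=\lambda_t$, take $\{\omega_1,\dots,\omega_t\}$ and $\{\omega_{t+1},\dots,\omega_L,\lambda_{L+\nu}\}$. In both cases the two groups determine $\pi$. Thus
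$$
\mu_\pi(I)\le\int_{\pi(\omega)\in I}F_{\mathcal G_1}\cdot\prod_{r=2}^{\nu+2}\ \sup_{\pi(\omega)\in I}F_{\mathcal G_r}.
$$
All $\nu+2$ factors are summable in $I$, so Hölder's inequality gives the first claim. The $j$-th largest mass is then $O(j^{-(\nu+2)})$, which gives the second. $\square$

The heavy cubes may lie anywhere. Naming one of them costs only $O(b+\log N)$ bits, because the sensor cannot resolve much higher frequencies than $2^b$.

**Lemma 2.** *For $1\le b<\infty$ and $1\le J\le N$, there are $\exp(\tilde O(Jb))$ models in $\Theta$ whose column distributions approximate every $\mathbb H$ within $\tilde O(J^{-(\nu+1)/2}+1/N)$ in total variation.*

**Lemma 3.** *If the gaps in Section 2.2 are a sufficiently large multiple of $\log N$, the joint distribution of the retained columns is within $O(1/N)$ in total variation of $\mathbb H^{\otimes N'}$, uniformly over $\Theta$ and $b$.*

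Both lemmas are proved in Appendix A.

### 3.2 Finite-Sample Guarantee

Set
$$\gamma=\frac{\nu+1}{2\nu+4}.$$

**Theorem 1.** *Let $1\le b\le N$. Under Assumptions 1 and 2, the construction of Section 2.2 with $J=\lceil(N/b)^{1/(\nu+2)}\rceil$ satisfies*
$$
\sup_\Theta\mathbb E\,d_{TV}(\hat{\mathbb H},\mathbb H)=\tilde O\big((b/N)^\gamma\big),\qquad
\sup_\Theta\mathbb E\Delta=\tilde O\big((b/N)^\gamma+2^{-b}\big).
$$

*Proof.* By (3) and Lemmas 2 and 3, the expected total variation is $\tilde O(J^{-(\nu+1)/2}+\sqrt{Jb/N})$. This gives the first bound.

Now fix the offline data and put $d=d_{TV}(\hat{\mathbb H},\mathbb H)$. In every model, $\mathbb E[y_fu_f^\top]=\mathcal T_f+O(\sigma)$ and the tails are uniformly sub-Gaussian. Truncation at $\log N$ gives
$$
\|\hat{\mathcal T}_f-\mathcal T_f\|=\tilde O(d)+O(\sigma)+\mathrm{negl}.
$$
Under the true model, $\mathbb E|\xi-\zeta_f|$ obeys the same bound.

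For two joint distributions $P$ and $P'$, replacing the $z$-marginal of $P'$ by that of $P$ and using the triangle inequality gives
$$
\mathbb E_{z\sim P}\,d_{TV}(P_{\cdot|z},P'_{\cdot|z})\le2d_{TV}(P,P'). \tag{7}
$$
Since $|\xi|\le\log N$, the conditional distributions of $\xi$ under $\hat{\mathbb H}$ and $\mathbb H$ are at mean Wasserstein distance at most $4d\log N$. As $\mathcal U$ is bounded,
$$
\mathbb E_z\Delta\le4d\log N+\mathbb E|\xi-\zeta_f|+O\big(\|\hat{\mathcal T}_f-\mathcal T_f\|+\sigma\big).
$$
Averaging over the data finishes the proof. $\square$

**Corollary 1.** *In the setting of Theorem 1, let $\alpha,\beta\in(0,1)$ and $\varepsilon=\alpha^{-1}\sup_\Theta\mathbb E\Delta$. With probability at least $1-\alpha$ over the offline data and $z$,*
$$
\mathbb E_{\mathbb P_{y_f|m_f}}f_2\le\mathbb E_{\hat{\mathbb P}_{y_f|m_f}}f_2+\varepsilon\operatorname{Lip}(f_2),
$$
$$
\mathrm{CVaR}^{1-\beta}_{\mathbb P_{y_f|m_f}}(h)\le\mathrm{CVaR}^{1-\beta}_{\hat{\mathbb P}_{y_f|m_f}}(h)+\varepsilon\operatorname{Lip}(h)/\beta,
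$$
*simultaneously for all $u_f\in\mathcal U$ and all Lipschitz costs $f_2$ and constraint functions $h$.*

*Proof.* Markov's inequality gives $\Delta\le\varepsilon$ with that probability. Apply Kantorovich duality to $f_2$, and to $(h-t)_+$ in the formula $\mathrm{CVaR}^{1-\beta}(h)=\inf_t\{t+\mathbb E(h-t)_+/\beta\}$. $\square$

The center depends on $u_f$ by translation. The right-hand sides are therefore convex in $u_f$ when $f_2$ and $h$ are convex, as in [15].

Any positive amount of regularity in the measurement noise can replace the rounding.

**Corollary 2.** *Let $b=\infty$. Restrict $\Theta$ by requiring $\|f_v(\cdot+a)-f_v\|_1\le\Gamma|a|^s$ for all $a$, where $s\in(0,1]$ is fixed. Then a center with $\sup\mathbb E\Delta=\tilde O(N^{-\gamma})$ exists. The constants depend on $s$, but the exponent does not.*

*Proof.* Follow the proof of Lemma 2 with $\sigma=N^{-1/s}$ and without rounding the outputs. In place of (A.2), the assumption bounds the change in total variation by $O(\mathbb E|\xi_1-\xi_2|^s)$, which is $O(1/N)$ in that proof. The cover has size $\exp(\tilde O(J))$. The proof of Theorem 1 then applies with $J=\lceil N^{1/(\nu+2)}\rceil$. $\square$

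### 3.3 Lower Bounds

In this subsection, fix $(A,B,C,D)$ satisfying Assumption 1 with $n=p\nu$, and let $T_p\ge2\nu$. The center may depend on these matrices. Suprema are over noise densities satisfying Assumption 2.

**Theorem 2.** *For all sufficiently large $N$, every $b\in[\log_2N,\infty]$ and every center,*
$$\sup\mathbb E\Delta\ge N^{-\gamma}(\log N)^{-O(1)}.$$

**Theorem 3.** *There are constants $c,c'>0$ such that, for all sufficiently large $N$, every $b\in[c'N,\infty]$ and every center,*
$$\sup\mathbb E\Delta\ge c.$$

Both theorems are proved in Appendix B.

**Remark 1.** For $\log_2N\le b\le(\log N)^{O(1)}$, Theorems 1 and 2 identify the minimax mean radius as $N^{-\gamma}$ up to logarithmic factors. Theorems 1 and 3 show that, as $b$ grows, a small fixed radius requires $N$ of order $b$, again up to logarithms. With ideal sensors and no regularity, no uniformly vanishing radius exists.

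**Remark 2.** The proofs use only the mean of the first entry of $y_k$, at one fixed input. Learning the optimal nonlinear one-step predictor is therefore as hard, in exponent, as learning the whole multi-step distribution. The lower bounds also apply to all higher-order Wasserstein distances.

## 4 Example

The example in [15] uses $T_p=5$, $T_f=10$ and
$$
A=\begin{bmatrix}0.7326&-0.0861\\0.1722&0.9909\end{bmatrix},\qquad C=\begin{bmatrix}0&1.4142\end{bmatrix}.
$$
The eigenvalues of $A$ are approximately $0.905$ and $0.819$, and the pair is observable. Hence $\nu=n=2$ and $T_p\ge2\nu$.

Drive this system by noises satisfying Assumption 2, in place of the single innovation used there. For $b$ as in Remark 1, the optimal exponent for the conditional distribution is $3/8$. The radius of [15] has exponent at most $1/10$ at this horizon. Ignoring logarithms, a tenfold reduction of the radius costs about $464$ times more data at the first rate and $10^{10}$ times more at the second.

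For single-output systems the exponent varies with the order as follows.

| Order $n$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Exponent $\gamma$ | $1/3$ | $3/8$ | $2/5$ | $3/7$ | $11/24$ |

These are asymptotic comparisons, not simulations. The constants and logarithmic factors depend on the order and the horizons.

## 5 Conclusion

At finite sensor resolution, the conditional output distribution of the systems considered here can be learned without any smoothness of the noise. The exponent $(\nu+1)/(2\nu+4)$ is optimal when the observability indices are equal and the past window is long enough.

Three questions remain open. Our estimator searches an exponentially large family, and we do not know whether an efficient one attains the same rate. The exact exponent for unequal observability indices is undetermined. Finally, our guarantee concerns past windows distributed as in the offline experiment, and it does not cover the windows produced in closed loop.

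## A Proofs of Lemmas 2 and 3

The states and outputs have uniformly sub-Gaussian tails over $\Theta$. For two densities $f,f'$ with such tails, Cauchy–Schwarz on the ball of radius $\log N$ and Plancherel's identity give
$$
\|f-f'\|_1=\tilde O(\|\phi_f-\phi_{f'}\|_2)+\mathrm{negl}. \tag{A.1}
$$

Let $v$ stack the measurement noises of a window, and let $(\xi_1,\xi_2)$ be independent of $v$. By Assumption 2, an entry of $v$ lies within $a$ of any given translate of $\sigma\mathbb Z$ with probability $O(a/\sigma)$. Hence
$$
\mathbb P\big\{\lfloor(v+\xi_1)/\sigma\rfloor\ne\lfloor(v+\xi_2)/\sigma\rfloor\big\}=O(\mathbb E|\xi_1-\xi_2|/\sigma). \tag{A.2}
$$

*Proof of Lemma 2.* Put $R=N^2/\sigma$. Attach to each model a record with three parts.

1. The matrices $A,B,C,D$, to accuracy $N^{-L}/R$.
2. For each of the $2L$ maps $\pi$ in Lemma 1, the $J$ heaviest cubes among those meeting $\pi(\{|\omega|\le R\})$, or all of them if there are fewer.
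3. On each recorded cube, the corresponding factor of (5), to uniform accuracy $N^{-L}$.

The first two parts take $O(J\log R)$ bits. For the third, sub-Gaussian moments bound the derivatives of order $j$ of each factor by $O(j)^{j/2}$. The Taylor remainder of order $j$ on a cube is thus at most $O(j^{-1/2})^j$. It suffices to store $O(\log^nN)$ coefficients per cube with $O(\log N)$ bits each. There are therefore $\exp(\tilde O(Jb))$ records.

Take two models with the same record, and mark the second with primes. Let $E$ be the set of $|\omega|\le R$ for which all $2L$ arguments in (5) lie in their recorded cubes. Define $E'$ likewise. Each set has volume at most $J^L\le N^L$, since every $\omega_t$ lies in one of $J$ cubes.

The factors in (5) are bounded by one and $O(1)$-Lipschitz. So $|\phi-\phi'|=O(N^{-L})$ on $E\cup E'$. On the rest of the ball, Lemma 1 bounds the integrals of $|\phi|^2$ and $|\phi'|^2$. As $L\ge2$,
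$$
\int_{|\omega|\le R}|\phi-\phi'|^2=O\big(J^{-(\nu+1)}+N^{-2}\big).
$$

Add independent Gaussian noise of standard deviation $\sigma/N$ to each entry of $\zeta$ and $\zeta'$. Outside the ball this multiplies $\phi$ and $\phi'$, whose $L^2$ norms are $O(1)$, by at most $e^{-N^2/2}$. By (A.1), the smoothed vectors are within $\tilde O(J^{-(\nu+1)/2}+1/N)$ in total variation.

Finally, $\|\mathcal T-\mathcal T'\|=O(\sigma/N)$. By (A.2), removing the smoothing and exchanging $\mathcal T$ for $\mathcal T'$ changes the rounded column with probability $O(1/N)$. Choosing one model for each record proves the lemma. $\square$

*Proof of Lemma 3.* For $|\lambda|\ge1$, the variable $\lambda^\top w$ modulo $2\pi$ has a density bounded by $O(1)$. Hence $|\phi_w(\lambda)|\le1-c$ there.

Write $x_j=A^jx_0+S$, where $S$ is independent of $x_0$. Outside an event of negligible probability, $|x_0|\le\log N$. For such a fixed $x_0$, the squared $L^2$ distance between the characteristic functions of $x_j$ and $S$ is at most
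$$
\int\prod_{i<j}|\phi_w((A^\top)^i\lambda)|^2\,\min\{2,\,|x_0||(A^\top)^j\lambda|\}^2\,d\lambda.
$$
If $|(A^\top)^i\lambda|\le1$ for some $i\le j/2$, the minimum is $\tilde O(e^{-cj})$. Otherwise every factor with $1\le i\le j/2$ is at most $1-c$. The factor with $i=0$ is integrable, so the integral is $\tilde O(e^{-cj})$.

Take $j$ to be a large multiple of $\log N$. By (A.1), $x_j$ is then within $O(N^{-2})$ in total variation of being independent of the history before time $0$. Apply this at each of the at most $N$ gaps. $\square$

## B Proofs of Theorems 2 and 3

Put $\Lambda=\log N$, and let $\mathbb P_0$ be the stationary model with standard Gaussian noises. We perturb the noise densities at frequencies that reach the output only when they combine into one short trajectory of (4).

### B.1 A Family of Noise Distributions

Since $n=p\nu$, the pair $(A^\top,C^\top)$ has a block controller form. That is, for some invertible $G$ and $p\times p$ matrices $F_i$,
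$$
A^\top G(s_1,\dots,s_\nu)+C^\top\omega=G\Big(\omega+\sum_iF_is_i,\ s_1,\dots,s_{\nu-1}\Big). \tag{B.1}
$$
The block $F_\nu$ is invertible because $A$ is. For $q=(q_1,\dots,q_\nu)\in\mathbb R^n$, set $q_t=0$ for all other $t$ and define
$$
\lambda_t(q)=G(q_t,\dots,q_{t-\nu+1}),\qquad\omega_t(q)=q_t-\sum_iF_iq_{t-i}.
$$
These solve (4), and $\lambda_{2\nu}(q)=0$. For $1\le t<2\nu$, the map $\lambda_t$ involves $r_t=\min\{t,2\nu-t\}$ blocks of $q$.

None of the maps $\omega_1,\dots,\omega_{2\nu}$ vanishes identically. We can therefore choose $q^*\in\mathbb Z^n$ such that $0,\pm q_1^*,\dots,\pm q_\nu^*$ are distinct and all $\omega_t(q^*)$, $t\le2\nu$, are nonzero. Multiply $q^*$ by a large integer constant.

Let $\tilde z=(u_p,\tilde y_p)$ be the unrounded past window. Define
$$
X_q=\sum_{t=1}^{2\nu}\omega_t(q)^\top v_{k-t}+\sum_{t=1}^{2\nu-1}\lambda_t(q)^\top w_{k-1-t},
$$
and let $\theta_q$ be its coefficient vector. Since $\lambda_{2\nu}(q)=0$ and $T_p\ge2\nu$, the variable $X_q$ is a linear function of $\tilde z$.

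Let $Y$ be the first entry of $Cx_k+v_k$. Put $g_0=\mathbb E_0[Y|\tilde z]$ and $e=Y-g_0$. The innovation $e$ is linear in the initial state of the window and the later noises. Call its coefficient vector $\delta$, and let $\delta_1$ be the coefficient of $w_{k-2}$. By the Kalman update, $\delta_1^\top$ is the first row of $CA(I+\Sigma C^\top C)^{-1}$, where $\Sigma$ is the prediction covariance at time $k-1$. Thus $\delta_1\ne0$. Fix $\eta\in(0,1)$ with $\eta|\delta|\le|\delta_1|^2/2$.

**Definition 1 (design).** Take integers $1\le M\le N$ and $j\ge1$, and an amplitude $a\ge1/\Lambda$ below a small constant. A design consists of the following.

- A nonempty set $Q\subset\Lambda(jMq^*+\{-M,\dots,M\}^n)$. For each $q\in Q$ there is a vector within $\eta$ of $\theta_q$, with components $\bar\lambda_t(q)$ and $\bar\omega_t(q)$.
- The sets $S_t=\{\bar\lambda_t(q):q\in Q\}$ for $1\le t<2\nu$, with $S_1$ translated by $\delta_1$. We require that
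$$S_w=\{0\}\cup\bigcup_t\pm S_t,\qquad S_v=\{0\}\cup\{\pm\bar\omega_t(q):q\in Q,\ t\le2\nu\}$$
are $\Lambda$-separated, and that $|S_v|=O(M^p)$.
- Even real coefficients $a_w$ on $S_w$ and $a_v$ on $S_v$, equal to $1$ at the origin. They satisfy $|a_w|=a_t:=aM^{-pr_t/2}$ on $\pm S_t$ and $|a_v|=a_1$ on $S_v\setminus\{0\}$. We require that $\sum_sa_w(s)e^{i\langle s,\cdot\rangle}$ and $\sum_sa_v(s)e^{i\langle s,\cdot\rangle}$ take values in $[1/2,3/2]$.

The densities $f_w$ and $f_v$ of a design are the standard Gaussian densities multiplied by these two sums and normalized. The normalizing constants are $1+\mathrm{negl}$, so Assumption 2 holds. Moreover,
$$
\phi_w(\lambda)=(1+\mathrm{negl})\sum_sa_w(s)e^{-|\lambda-s|^2/2}, \tag{B.2}
$$
and likewise for $\phi_v$.

Let $\mathbb P'$ be the model that uses these noises but starts the trajectory, or the past window, from the stationary state distribution of $\mathbb P_0$. Define
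$$
\mu=a_1^{2\nu}\prod_{t=1}^{2\nu-1}a_t^2=a^{6\nu-2}M^{-n(\nu+1)},\qquad
\bar a=a_1^{2\nu}\prod_{t=1}^{2\nu-1}a_t=a^{4\nu-1}M^{-n(\nu+2)/2}.
$$

### B.2 Information in One Trajectory

**Lemma 4.** *(i) The stationary state distributions of a design and of $\mathbb P_0$ are at negligible total variation distance.*

*(ii) For the unrounded input-output trajectory of length $T'\le T$, we have $1+\chi^2(\mathbb P'\|\mathbb P_0)\le(1+O(\mu))^{T'}$.*

*Proof.* (i) We have
$$\phi_x(\lambda)=\prod_{i\ge0}\phi_w((A^\top)^i\lambda)\,e^{-|B^\top(A^\top)^i\lambda|^2/2}.$$
By (B.2), $|\phi_w(\lambda)-e^{-|\lambda|^2/2}|\le\mathrm{negl}\cdot|\lambda|$ for $|\lambda|\le\Lambda/2$. Summing over the iterates shows that $\phi_x$ is negligibly close to its Gaussian counterpart for $|\lambda|\le\Lambda/(2\Gamma)$.

For larger $\lambda$, the first iterate to enter that ball has norm at least $\Lambda/(2\Gamma^2)$. Its factor is negligible, so $|\phi_x(\lambda)|\le\mathrm{negl}\cdot|\phi_w(\lambda)|$. The Gaussian counterpart also has negligible $L^2$ norm on this region. Now apply (A.1).

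(ii) Write the Gaussian initial state as $w_0+x'$, with $w_0$ standard Gaussian and independent of $x'$. Reveal $x'$, which can only increase the divergence. Let $Z$ stack $w_0$ and the noises that enter the $T'$ outputs.

Given $x'$ and the inputs, observing the outputs is equivalent to observing $\Pi Z$. Here $\Pi$ projects orthogonally onto the solutions $\theta=(\lambda_t,\omega_t)_{t\le T'}$ of (4). The likelihood ratio of $Z$ is
$$(1+\mathrm{negl})\sum_\theta a(\theta)e^{i\langle\theta,Z\rangle},\qquad a(\theta)=\prod_ta_w(\lambda_t)a_v(\omega_t),$$
where $\theta$ ranges over $(S_w\times S_v)^{T'}$ with $\lambda_{T'}=0$. Put $\Pi^\perp=I-\Pi$. Gaussian integration gives
$$
1+\chi^2\le(1+\mathrm{negl})\sum_{\theta,\theta'}|a(\theta)a(\theta')|\,
e^{-(|\Pi^\perp\theta|^2+|\Pi^\perp\theta'|^2+|\Pi(\theta-\theta')|^2)/2}.
$$

The negative of the exponent is at least
$$\tfrac14|\Pi^\perp\theta|^2+\tfrac14|\Pi^\perp\theta'|^2+\tfrac18|\theta-\theta'|^2.$$
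By separation, $\sum_{\theta'}e^{-|\theta-\theta'|^2/8}=1+\mathrm{negl}$. The inequality $2xy\le x^2+y^2$ therefore bounds the double sum by $(1+\mathrm{negl})\sum_\theta a(\theta)^2e^{-|\Pi^\perp\theta|^2/2}$.

The map sending $\theta$ to its defects $\lambda_t-A^\top\lambda_{t-1}-C^\top\omega_t$ vanishes on the range of $\Pi$. Its norm is $O(1)$, independently of $T'$. Hence
$$
1+\chi^2\le(1+\mathrm{negl})\,\mathsf M^{T'}(0,0),
$$
where $\mathsf M$ is the matrix on $S_w$ given by
$$
\mathsf M(\lambda,\lambda')=a_w(\lambda')^2\sum_{\omega\in S_v}a_v(\omega)^2e^{-c|\lambda'-A^\top\lambda-C^\top\omega|^2}.
$$

Fix a small constant $c_1$. Terms with defect above $c_1\Lambda$ contribute negligibly to each row sum. In any other term, (B.1) forces the last $\nu-1$ blocks of $G^{-1}\lambda'$ to match the first $\nu-1$ blocks of $G^{-1}\lambda$ within $O(c_1\Lambda)$.

The set $G^{-1}S_t$ lies within $O(\Lambda M)$ of $j\Lambda M(q_t^*,\dots,q^*_{t-\nu+1})$, with a constant independent of the scaling of $q^*$. By the choice of $q^*$, only the following transitions remain:

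- from $\pm S_t$ to $\pm S_{t+1}$, for $1\le t\le2\nu-2$;
- from $0$ or $\pm S_{2\nu-1}$ to $0$ or $\pm S_1$.

The transition from $0$ to $0$ has weight $1$. Set $S_0=S_{2\nu}=\{0\}$ and $a_{2\nu}=1$. We bound the total weight of the transitions from one point into $\pm S_{t+1}$ by a number $\rho_t$.

For $0\le t<\nu$, each $\omega$ allows at most one $\lambda'$, by separation. Since $\sum_\omega a_v(\omega)^2\le2$, we may take $\rho_t=2a_{t+1}^2$ for any starting point.

For $\nu\le t<2\nu$, start from a point of $\pm S_t$. The first block of $G^{-1}\lambda'$ is then $O(1)$, so separation allows at most one $\lambda'$ and one $\omega$. This $\omega$ is within $O(\Lambda M)$ of $\pm j\Lambda M\omega_{t+1}(q^*)$ and is therefore nonzero. We may take $\rho_t=a_1^2a_{t+1}^2$.

Define $V(0)=1$, and $V=V_t:=\prod_{i=t}^{2\nu-1}2\rho_i$ on $\pm S_t$. For small $a$ we have $V_1\le1/4$, and
$$
\mathsf MV\le
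\begin{cases}
V_t/2+\mathrm{negl}\le V_t&\text{on }\pm S_t,\ 1\le t\le2\nu-2,\\
a_1^2+2a_1^2V_1+\mathrm{negl}\le V_{2\nu-1}&\text{on }\pm S_{2\nu-1},\\
1+\rho_0V_1+\mathrm{negl}=1+O(\mu)&\text{at }0.
\end{cases}
$$
Thus $\mathsf MV\le(1+O(\mu))V$, and iteration proves the claim. $\square$

### B.3 Separation of Conditional Means

For a design, put $g=\mathbb E'[Y|\tilde z]$, and let $R$ be the largest norm in $S_w\cup S_v$. We use the distance
$$\varrho(g,g^\circ)=\mathbb E_0\min\{1,|g(\tilde z)-g^\circ(\tilde z)|\}.$$

**Lemma 5.** *(i) For $q\in Q$,*
$$\mathbb E'[e\sin X_q]=-\varepsilon_q\kappa_q\bar a+\mathrm{negl}.$$
*Here $\varepsilon_q$ is the product of the signs of the coefficients attached to $q$, and $\kappa_q\ge c$ does not depend on these signs.*

*(ii) Consider two designs with the same $a$ and $M$, the second marked by $\circ$. For every bounded nonzero function $h(\tilde z)$,*
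$$
\varrho(g,g^\circ)\ge c\,\frac{|\mathbb E'[eh]-\mathbb E'^{\circ}[eh]|}{\|h\|_\infty}-O(\mu).
$$

*(iii) Every center yields an estimate $\hat g$ such that, for every design,*
$$\mathbb E\Delta\ge c\,\mathbb E'\varrho(\hat g,g)-O(\sigma R)-\mathrm{negl}.$$

*Proof.* (i) Let $\Phi$ be the joint characteristic function of the initial state and the noises under $\mathbb P'$. Then $\mathbb E'[e\,e^{iX_q}]=-i\,\partial_\delta\Phi(\theta_q)$.

Let $\bar\theta_q$ be the approximation of $\theta_q$ in Definition 1, including the translation by $\delta_1$. Consider the factors of $\Phi$ whose variables occur in $X_q$. By (B.2), their product near $\theta_q$ is $\varepsilon_q\bar a\,e^{-|\theta-\bar\theta_q|^2/2}$, with negligible error in value and gradient. The other factors are even and are evaluated at zero. The formula follows with
$$
\kappa_q=\langle\delta,\bar\theta_q-\theta_q\rangle\,e^{-|\bar\theta_q-\theta_q|^2/2}.
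$$
The inner product is at least $|\delta_1|^2-\eta|\delta|\ge|\delta_1|^2/2$, and $|\bar\theta_q-\theta_q|=O(1)$.

(ii) Let $\ell\in[c,1/c]$ be the likelihood ratio of the noises that enter $(\tilde z,Y)$. Then
$$
g-g_0=\frac{\mathbb E_0[e\ell\,|\,\tilde z]}{\mathbb E_0[\ell\,|\,\tilde z]}. \tag{B.3}
$$
Under $\mathbb P_0$, the variable $e$ is centered and independent of $\tilde z$. Apply Lemma 4(ii) with $T'=T_p+1$ and use Cauchy–Schwarz. The numerator of (B.3), and its denominator minus one, both have $L^2(\mathbb P_0)$ norm $O(\sqrt\mu)$. So $g-g_0$ equals the numerator up to $O(\mu)$ in $L^1(\mathbb P_0)$. This gives
$$\mathbb E_0[(g-g_0)h]=\mathbb E'[eh]+O(\mu\|h\|_\infty).$$
By (B.3) we also have $|g-g_0|=O(1)$, so $\varrho(g,g^\circ)\ge c\,\mathbb E_0|g-g^\circ|$. The claim follows.

(iii) Fix $u_f\in\mathcal U$. Let $\hat g(z)$ be the mean of the first entry of $y_k-Du_k$ under the center. We may assume that it exists, since otherwise $\Delta=\infty$. Then $\Delta\ge|\hat g-\mathbb E[Y|z]|-\sigma$. Truncate this loss at one.

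By Lemma 4(i), we may replace the stationary model by $\mathbb P'$, for both the data and the past window, at negligible cost. We may likewise replace $\mathbb E[Y|z]$ by $\mathbb E'[Y|z]$, using (7) and truncation of $Y$ at $\Lambda$.

Bernstein's inequality for bounded trigonometric sums shows that $\ell$ is $O(R)$-Lipschitz. Under $\mathbb P_0$, the noises are a linear function of $\tilde z$ plus a remainder, and this remainder and $e$ are jointly independent of $\tilde z$. By (B.3), $g$ is therefore $O(R)$-Lipschitz. Since $\mathbb E'[Y|z]$ averages $g$ over one rounding cell, it differs from $g(\tilde z)$ by $O(\sigma R)$. Finally, $\ell\ge c$ lets us pass to $\mathbb P_0$ in the average over $\tilde z$. $\square$

We use Fano's inequality in the following form [14, Ch. 2]. Suppose $\mathcal N\ge16$ designs have pairwise $\varrho$-distances at least $2s$. Suppose also that their data distributions satisfy $\mathrm{KL}(\mathbb P'\|\mathbb P_0)\le\frac14\log\mathcal N$. Then every estimate has $\mathbb E'\varrho(\hat g,g)\ge s/2$ for one of the designs.

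### B.4 Proof of Theorem 2

Take $a=1/\Lambda$ and $M=\lceil N^{1/(n(\nu+2))}\Lambda^{c_2}\rceil$, with $c_2$ a large constant.

*Frequencies.* Let $d$ be the dimension of $\theta_q$. Divide the torus $\mathbb R^d/\Lambda\mathbb Z^d$ into $O(\Lambda^d)$ cells of diameter at most $\eta/2$. Apply the pigeonhole principle to the vectors $\theta_q$, first for $q\in\Lambda\{1,\dots,M\}^n$ and then for the multiples of $\Lambda Mq^*$. Taking differences within a cell gives
$$Q_0\subset\Lambda\{-M,\dots,M\}^n,\qquad |Q_0|\ge cM^n\Lambda^{-d},\qquad 1\le j=O(\Lambda^d),$$
such that $\theta_q$ is within $\eta/2$ of $\Lambda\mathbb Z^d$ for all $q\in Q_0\cup\{j\Lambda Mq^*\}$.

Put $Q=j\Lambda Mq^*+Q_0$, and round each $\theta_q$ to $\Lambda\mathbb Z^d$. The sets $\pm S_t$ are far from each other and from zero, and each lies in a lattice coset. Thus $S_w$ and $S_v$ are $\Lambda$-separated.

The set $S_v$ consists of lattice points in $O(1)$ balls of radius $O(\Lambda M)$, so $|S_v|=O(M^p)$. Also $|S_t|=O(M^{pr_t})$, and $q\mapsto\bar\lambda_\nu(q)$ is injective.

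*Signs.* We use the Salem–Zygmund inequality [8, Ch. 6]. Consider a trigonometric polynomial in a fixed number of variables, of degree $N^{O(1)}$, with $s$ terms whose coefficients are independent random signs. Its supremum is $O(\sqrt{s\log N})$ with probability tending to one.

With random signs, the two sums in Definition 1 are therefore $1+O(a\sqrt\Lambda)=1+o(1)$. Fix suitable signs on $S_v$ and on every $S_t$ with $t\ne\nu$. By injectivity, the signs on $S_\nu$ let us choose $\varepsilon=(\varepsilon_q)\in\{\pm1\}^Q$ freely.

At least half of these choices give a design and also satisfy
$$
\|h_\varepsilon\|_\infty=O\big(\sqrt{|Q|\Lambda}\big),\qquad h_\varepsilon=\sum_{q\in Q}\varepsilon_q\sin X_q.
$$
A Hamming ball of radius $|Q|/4$ contains a fraction at most $e^{-|Q|/8}$ of all sign vectors. Greedy selection thus yields $\mathcal N\ge\frac12e^{|Q|/8}$ such choices at pairwise Hamming distance at least $|Q|/4$.

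*Conclusion.* For two of these choices, use $h=h_\varepsilon-h_{\varepsilon^\circ}$ in Lemma 5(ii). By Lemma 5(i),
$$
|\mathbb E'[eh]-\mathbb E'^\circ[eh]|=\bar a\sum_q\kappa_q(\varepsilon_q-\varepsilon_q^\circ)^2+\mathrm{negl}\ge c\,\bar a|Q|.
$$
Consequently,
$$
\varrho(g,g^\circ)\ge c\,\bar a\sqrt{|Q|/\Lambda}-O(\mu)\ge M^{-n(\nu+1)/2}\Lambda^{-O(1)}\ge N^{-\gamma}\Lambda^{-O(1)}.
$$

By Lemma 4(ii), the divergence of the offline data is $O(N\mu)$. This is $o(|Q|)$ when $c_2$ is large, so Fano's inequality applies. Finally, $R=\tilde O(N^{1/3})$ and $\sigma\le1/N$. Hence $\sigma R=\tilde O(N^{-2/3})$, while $\gamma<1/2$. Lemma 5(iii) completes the proof. $\square$

### B.5 Proof of Theorem 3

Take $M=1$, and let $a$ be a small constant. For $j=1,\dots,\mathcal N$, use $Q=\{j\Lambda q^*\}$, with $\theta_q$ as its own approximation and all signs positive. The scaling of $q^*$ ensures separation, so these are designs.

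Each noise has likelihood ratio at most $2$. The divergence of the offline data is therefore at most $2T\log2$, and Fano's condition holds with $\mathcal N=2^{8T}$.

Let $q=j\Lambda q^*$ and $h=\sin X_q$. Under design $j$, Lemma 5(i) gives $|\mathbb E'[eh]|\ge ca^{4\nu-1}$.

Under any design $j'\ne j$, the point $\lambda_\nu(q)$ is at distance at least $c\Lambda$ from $S_w$. For $\pm S_\nu$ this holds because $j\ne\pm j'$. The remaining points of $S_w$ have a block of size $O(1)$ in the coordinates (B.1), whereas every block of $G^{-1}\lambda_\nu(q)$ has norm at least $\Lambda$. By (B.2), the corresponding factor of $\Phi$ and its gradient are negligible. So $\mathbb E'[eh]$ is negligible under design $j'$.

Lemma 5(ii) now gives pairwise distances at least $ca^{4\nu-1}-O(a^{6\nu-2})$. Since $6\nu-2>4\nu-1$, this is a positive constant for small $a$. Finally, $R=O(\Lambda2^{8T})$, so $\sigma R\to0$ when $b\ge c'N$ with $c'$ large. Fano's inequality and Lemma 5(iii) complete the proof. $\square$
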